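# Local tip pools under message loss: a stable core, and how delay can help

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a DAG-based distributed ledger, a node that misses a block also misses the references it carries, and so keeps stale tips. We ask which local tip pools remain stable when blocks can be lost for good. We consider $N$ nodes with arbitrary Poisson issuance rates, uniform selection of $k\ge2$ tips, unrepaired losses that are exchangeable over the nodes, and delays of finite mean.

We prove that the nodes whose pools are tight for every delay law form the smallest maximiser of an explicit supermodular set function, and that these pools have bounded exponential moments. At zero delay, the pools outside the largest maximiser grow linearly at rates that we determine. No delay law increases these rates, and we exhibit networks that are unstable at zero delay but stable with a positive delay. For equal issuance rates the stability threshold does not depend on the delays. Under independent losses of fixed probability $p$, it is $k=\log N/\log(1/p)+O(1)$.

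## 1. Introduction

When a job is replicated over several servers, the server that completes it must tell the others. If this notice is late, some work is duplicated. If it never arrives, a copy stays in a queue until someone serves the job again. Duplicated work then has two effects: it consumes capacity, and it repeats a notice that may have been missed.

Ledgers based on a directed acyclic graph (DAG) are systems of this kind. Each node keeps a pool of *tips*, the blocks that it has received and has not seen referenced. A new block references up to $k$ tips of its issuer, and the other nodes learn of these references by receiving that block. Müller, Amigo, Reiffers-Masson and Ruano-Rincón [1] proved that all local pools are stable for $k\ge2$, provided every block reaches every node within a bounded time.

We allow some deliveries to fail and ask: *which nodes keep a stable pool, whatever the delays?* The question needs local views, since a lost block removes a tip from some pools and leaves it in others.

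### 1.1 Informal description

Suppose that $n$ nodes hold a block as a tip. One of them references it. Those that miss the reference still hold the block, so one of them references it again, and so on. If losses treat all nodes alike, the expected number of references spent on the block does not depend on the order in which the nodes act.

A set $C$ of nodes working alone therefore needs a well-defined mean number $h(C)$ of references per issued block. If it issues a fraction $\pi(C)$ of the blocks, its surplus is
$$\Phi(C)=k\,\pi(C)-h(C).$$
This function is supermodular, so it has a smallest maximiser $B_-$ and a largest maximiser $B_+$. We call $B_-$ the *core*.

Delays make nodes reference blocks that they would otherwise have discarded. Without losses, such references are wasted. With losses, they act as retransmissions.

### 1.2 Contributions

The following results hold under Assumptions 2.1 and 2.2: Poisson issuance, uniform selection with $k\ge2$, exchangeable losses, and delays of finite mean.

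1. The pools in $B_-$ have bounded exponential moments for every delay law (Theorem 3.5). At zero delay no other pool is tight. This answers the question (Corollary 4.4).
2. At zero delay, each pool outside $B_+$ grows linearly, at a rate given by a fixed-point equation. These rates are upper bounds for every delay law. If the core is empty, they are exact for every delay law (Theorem 4.3).
3. For equal issuance rates, the pools are stable if and only if $k>h(\mathcal N)$, where $\mathcal N$ is the set of all nodes. For independent losses we determine this threshold to within $2$, uniformly in $N$ and in the loss probability (Section 5.1).
4. For independent losses, $N\ge3$, and two nodes with issuance shares above $2/k$, every positive constant delay extends stability beyond the zero-delay criterion (Theorem 5.3).

### 1.3 Related work

**Tip pools with reliable delivery.** The stochastic study of tips began with Popov [2]. Local views were treated in discrete time in [3] and in continuous time in [1]. We use the model of [1], and Lemma 2.3 adapts its comparison of local and observer pools. Dey and Gopalan [4] and Feng, King and Duffy [5] prove one-endedness in related models with random delays. In all these works every block eventually becomes visible.

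**Attacks and losses.** Camargo et al. [6] show that a single global pool is stable when the honest share of blocks exceeds $1/k$, and unstable below that value. Zhao et al. [7] simulate the inconsistencies caused by dropped blocks. Ameen, Sankagiri and Hajek [8] study the security of longest-chain protocols when messages are lost. We know of no earlier stability criterion for local tip pools under loss.

**Queueing theory.** The closest queueing models are redundancy systems with reliable cancellation [9]. Order-independent workloads are the basis of polymatroidal conservation laws [10]. We use the fluid-limit method [11, 12] with a piecewise linear Lyapunov function, in the spirit of [13]. Fixed-point descriptions of growth rates are known for overloaded processor-sharing systems [14, 15].

## 2. Notations and setting

We write $C+i$ for $C\cup\{i\}$, and $a(C)=\sum_{i\in C}a_i$ for a vector $a$.

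| Variable | Description |
|---|---|
| $\mathcal N=\{1,\dots,N\}$ | set of nodes, $N\ge2$ |
| $\pi_i$, $\mu_i=k\pi_i$ | issuance share and reference capacity of node $i$ |
| $t_n$, $I_n$, $M_n$ | issuance time, issuer and loss set of block $n$ |
| $X_n^{(i)}$, $X_n^{(o)}$ | local and observer tip pool sizes |

### 2.1 Block issuance and peer-to-peer network

Block $0$, the genesis, is known to all nodes. Block $n\ge1$ reaches node $j$ at time $t_n+\delta_n(j)$, where $\delta_n(j)\in[0,\infty]$ and $\delta_n(I_n)=0$. Put
$$M_n=\{j:\delta_n(j)=\infty\},\qquad D_n=\max_{j\notin M_n}\delta_n(j).$$

**Assumption 2.1 (Issuance, losses and delays).** The times $(t_n)$ form a Poisson process of rate $\lambda$. The pairs $(I_n,\delta_n)$ are i.i.d. and independent of the times. Moreover:

- $\pi_i=\mathbb P(I_n=i)>0$ for every $i$;
- $|M_n|$ is independent of $I_n$, and given both, $M_n$ is uniform among the subsets of $\mathcal N\setminus\{I_n\}$ of that size;
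- $\mathbb E D_n<\infty$.

The finite delays may be asymmetric, and may be correlated within a block. *Zero delay* means $D_n=0$ almost surely. *Independent losses* means that each node other than the issuer belongs to $M_n$ independently with probability $p\in(0,1)$.

### 2.2 Tip selection and dynamics

The pool of node $i$ consists of the blocks it has received that are not referenced by any block it has received. As in [1], a block is visible whether or not its parents are. We write $\mathrm{pool}_n^-(i)$ and $\mathrm{pool}_n(i)$ for the pool at time $t_n$ before and after the issuance of block $n$. Pools are never empty, since the newest received block is a tip.

Let $X_n^{(i)}=|\mathrm{pool}_n(i)|$, and let $X_n^{(o)}$ count the blocks that nobody has referenced after step $n$. Node $i$ is *stable* if $(X_n^{(i)})_n$ is tight.

**Assumption 2.2 (Uniform selection).** We have $k\ge2$. Given the times, the earlier blocks and $(I_n,\delta_n)$, block $n$ references a uniform subset of $\mathrm{pool}^-_n(I_n)$ of size $\min\{k,|\mathrm{pool}^-_n(I_n)|\}$.

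A node sees its own blocks at once, so it never references a block twice.

Let $H_n(b)$ be the set of nodes that would have $b$ as a tip after step $n$ if all pending deliveries were completed. We say that these nodes *hold* $b$. Thus $H_n(n)=\mathcal N\setminus M_n$, and
$$H_n(b)=H_{n-1}(b)\cap M_n\quad\text{if block $n$ references $b$},\tag{1}$$
while the other holder sets do not change. The *settled pool* of node $i$ is $P_n(i)=\{b\le n:i\in H_n(b)\}$. Finally, let
$$L_n=\#\{1\le m\le n:\ t_m+D_m\ge t_n\}.$$

**Lemma 2.3.** *The symmetric differences $\mathrm{pool}^-_n(i)\,\triangle\, P_{n-1}(i)$ and $\mathrm{pool}_n(i)\,\triangle\, P_n(i)$ have at most $(k+1)L_n$ elements. Moreover, $L_n-1$ is stochastically dominated by a Poisson variable of mean $\lambda\mathbb E D_1$.*

*Proof.* At most $L_n$ deliveries to $i$ are pending. Each adds at most one tip and removes at most $k$. The ages $t_n-t_m$, $1\le m<n$, are distributed as the first $n-1$ points of a Poisson process of rate $\lambda$, with independent marks $D_m$. In the full process, the number of points not exceeding their mark is Poisson with mean $\lambda\mathbb ED_1$. ∎

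## 3. Stability of the core

### 3.1 A conservation law

Let the holders of a block take one turn each. At its turn, a node references the block if it still holds it. The holder set then changes by (1), with a fresh loss set. For $0\le n<N$, let $d(n)$ be the probability that the $(n+1)$st node still holds the block at its turn. By exchangeability, this does not depend on which nodes are involved. Then
$$g(n)=d(0)+\dots+d(n-1)$$
is the expected number of references made by $n$ initial holders.

We have $d(0)=1$. The function $d$ is nonincreasing, because the $(n+2)$nd node also survives the first $n$ turns with probability $d(n)$. Hence $g$ is nondecreasing and concave, with $g(0)=0$ and $g(1)=1$. Define
$$h(C)=\mathbb E\,g(|C\setminus M_1|),\qquad h_i(C)=h(C+i)-h(C),\qquad \Phi(C)=\mu(C)-h(C).$$
None of these depends on the finite delays.

Concavity of $g$ shows that $h_i(C)\in[0,1]$ is nonincreasing in $C$. Thus $\Phi$ is supermodular, and unions and intersections of its maximisers are maximisers. Let $B_-\subseteq B_+$ be the smallest and the largest.

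Let $Q_i(S,\cdot)$ be the law of $S\cap M_1$ given $I_1=i$.

**Lemma 3.1 (Work done by one reference).** *For all $i$, $S$ and $C$, the quantity*
$$w_i^C(S):=g(|S\cap C|)-\sum_{S'}Q_i(S,S')\,g(|S'\cap C|)$$
*equals $1$ if $i\in S\cap C$, and $1-d(|S\cap C|)$ otherwise. In particular, it lies in $[0,1]$ and is nondecreasing in $C$.*

*Proof.* Let the nodes of $(S\cap C)+i$ take turns, starting with $i$. After the first turn, the holder set is $S\cap C\cap M$, where $M$ is the loss set of the block issued by $i$. Hence the sum over $S'$ equals $g(|(S\cap C)+i|)-1$. ∎

### 3.2 Fluid limits

Fix a nonempty set $A\subseteq\mathcal N$ of *tracked* nodes. The *class* of a block $b$ is $H_n(b)\cap A$. Below, $S$ ranges over the nonempty subsets of $A$. Let $Z_n(S)$ count the blocks of class $S$, let $|Z_n|=\sum_SZ_n(S)$, and let $\nu(S)=\mathbb P(A\setminus M_1=S)$.

For $j\in\mathcal N$, let $R_n(j,S)$ count the references made by $j$ up to step $n$ to blocks whose class just before the reference was $S$. Consider the filtration generated by all issuance times and the first $n$ blocks with their delays. The conditional mean of $R_n(j,S)-R_{n-1}(j,S)$ is
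$$\rho_n(j,S)=\pi_j\,\frac{\min\{k,|\mathrm{pool}_n^-(j)|\}}{|\mathrm{pool}_n^-(j)|}\;\#\{b\in\mathrm{pool}_n^-(j):H_{n-1}(b)\cap A=S\}.$$
Given the past and the issuer, the references and the loss set are independent. By (1), the processes
$$Z_n-n\nu-\sum_{j,S}R_n(j,S)\bigl(Q_j(S,\cdot)-\mathbf 1_{\{S\}}\bigr),\qquad R_n(j,S)-\sum_{m\le n}\rho_m(j,S)\tag{2}$$
are therefore martingales with bounded increments.

Let $\mathcal G(m,T,\varepsilon)$ be the event that, for all $n\in[m,m+T]$, we have $L_n\le\varepsilon T$ and every coordinate in (2) is within $\varepsilon T$ of its value at step $m$. Azuma's inequality and Lemma 2.3 give positive constants such that
$$\mathbb P\bigl(\mathcal G(m,T,\varepsilon)^c\bigr)\le C_\varepsilon e^{-c_\varepsilon T}\qquad\text{for all }m,T.\tag{3}$$

Consider sample paths $\omega_l\in\mathcal G(m_l,T_l,\varepsilon_l)$ with $T_l\to\infty$, $\varepsilon_l\to0$ and $|Z_{m_l}|/T_l$ bounded. Since increments are bounded, the Arzelà–Ascoli theorem gives a subsequence along which, uniformly on $[0,1]$,
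$$\frac{Z_{m_l+\lfloor T_lt\rfloor}}{T_l}\to z(t),\qquad \frac{R_{m_l+\lfloor T_lt\rfloor}(j,S)-R_{m_l}(j,S)}{T_l}\to\int_0^tr_j(S),$$
with $z$ Lipschitz and $r_j(S)\ge0$ bounded. We call such a limit a *fluid limit*.

For $i\in A$, $C\subseteq A$ and $j\in\mathcal N$, define the pool sizes, workloads and service rates
$$y_i=\sum_{S\ni i}z_S,\qquad U_C=\sum_Sz_S\,g(|S\cap C|),\qquad c_j(C)=\sum_Sr_j(S)\,w_j^C(S).$$
The properties of $g$ give
$$U_{\{i\}}=y_i,\qquad 0\le U_{C+i}-U_C\le y_i,\qquad |z|\le U_A\le N|z|.\tag{4}$$

**Lemma 3.2 (Fluid equations).** *Every fluid limit satisfies, for almost every $t$:*

- **(F1)** $U_C'=h(C)-\sum_{j\in\mathcal N}c_j(C)$.
- **(F2)** *If $C\subseteq C'$, then $0\le c_j(C)\le c_j(C')\le\sum_Sr_j(S)\le\mu_j$.*
- **(F3)** *If $j\in A$ and $y_j>0$, then $c_j(C)=\mu_j\bigl(1-(U_{C+j}-U_C)/y_j\bigr)$.*
- **(F4)** *At zero delay, $c_j(C)=\sum_Sr_j(S)$ whenever $j\in C$.*

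*Proof.* The rescaled increments of the martingales (2) vanish in the limit. Pairing the first martingale with $g(|\cdot\cap\,C|)$ gives (F1). Lemma 3.1 and $\sum_S\rho_n(j,S)\le\mu_j$ give (F2).

Near a time at which $y_j>0$, the settled pool of $j$ has size of order $T_l$. By Lemma 2.3 it differs from the actual pool by at most $(k+1)\varepsilon_lT_l$ blocks. Hence
$$r_j(S)=\mu_j\mathbf 1\{j\in S\}\,z_S/y_j$$
almost everywhere near that time. For $j\in S$, Lemma 3.1 reads
$$w_j^C(S)=1-\bigl[g(|S\cap(C+j)|)-g(|S\cap C|)\bigr].$$
The bracket vanishes when $j\notin S$. Summing over $S$ gives (F3).

At zero delay the actual and settled pools coincide. So $r_j(S)=0$ for $j\in A\setminus S$, and (F4) follows. ∎

We will use one standard fact. At almost every time, the derivative of a maximum or minimum of finitely many Lipschitz functions equals the derivative of each function attaining it.

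### 3.3 Lyapunov drift for the workloads

Inside a set $B$, some pools may be much larger than others. The following Lyapunov function selects a subset $C$ whose pools are negligible compared with each pool in $B\setminus C$.

**Lemma 3.3 (Draining).** *Let $\emptyset\ne B\subseteq A$ and $\gamma=\min_{C\subsetneq B}(\Phi(B)-\Phi(C))$. If $\gamma>0$, every fluid limit satisfies*
$$U_B(t)\le\bigl(2U_B(0)-\gamma t/2\bigr)^+.$$
*If $\gamma\ge0$ and $z(0)=0$, then $U_B\equiv0$.*

*Proof.* Fix $\eta\in(0,1/2]$. Put $\epsilon_0=0$ and $\epsilon_m=\eta^{|B|+1-m}$ for $1\le m\le|B|$. Define
$$V_C=(1+\epsilon_{|C|})U_B-U_C,\qquad V=\max_{C\subseteq B}V_C.$$
Then $U_B\le V\le2U_B$.

Suppose that $V(t)>0$, and let $C$ attain the maximum. We have $C\neq B$, because $V_B=\eta U_B<V_\emptyset$. For $j\in B\setminus C$, the inequalities $V_C\ge V_\emptyset$ and $V_C\ge V_{C+j}$ give
$$U_C\le\epsilon_{|C|}U_B,\qquad y_j\ge U_{C+j}-U_C\ge(\epsilon_{|C|+1}-\epsilon_{|C|})U_B>0.\tag{5}$$
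Thus $U_C\le2\eta y_j$. Since $U_{C+j}\ge y_j$, (F3) yields
$$c_j(B)-c_j(C)=\mu_j\frac{U_{C+j}-U_C}{y_j}\ge(1-2\eta)\mu_j.$$
Now use (F1), (F2), $U_B'\le h(B)\le N$ and $\mu(\mathcal N)=k$. Almost everywhere on $\{V>0\}$ we obtain
$$V'\le\Phi(C)-\Phi(B)+\eta(N+2k)-\sum_{j\in C}\bigl(c_j(B)-c_j(C)\bigr).\tag{6}$$
The last sum is nonnegative. For the first claim, choose $\eta$ with $\eta(N+2k)\le\gamma/2$. For the second, (6) gives $U_B(t)\le\eta(N+2k)t$ for every $\eta$. ∎

### 3.4 Tail bounds

**Lemma 3.4.** *Suppose there is $\alpha>0$ such that every fluid limit with $|z(0)|\le\alpha$ has $z(1)=0$. Then $\sup_n\mathbb E\exp(\theta X_n^{(i)})<\infty$ for some $\theta>0$ and all $i\in A$. The same holds if fluid limits are defined using subevents of $\mathcal G(m,T,\varepsilon)$ that still satisfy a bound of the form (3).*

*Proof.* There are $\varepsilon>0$ and $T_*$ such that, for all $m$ and all $T\ge T_*$,
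$$|Z_m|\le\alpha T\ \text{ and }\ \mathcal G(m,T,\varepsilon)\quad\Longrightarrow\quad|Z_{m+T}|\le\alpha T/3.\tag{7}$$
Otherwise a sequence of counterexamples would give a fluid limit with $|z(0)|\le\alpha$ and $|z(1)|\ge\alpha/3$.

Fix $n$ and $K\ge\max\{T_*,3,1/\alpha\}$. Put $m_l=n-\lfloor n/2^l\rfloor$ and $T_l=m_{l+1}-m_l$, so that $m_0=0$. Let $J$ be the first index with $T_J<K$. For $l<J$ we have $T_l/3\le T_{l+1}<T_l$. Also $n-m_J\le2T_J<2K$.

Suppose that $\mathcal G(m_l,T_l,\varepsilon)$ holds for all $l<J$. If $J\ge1$, then $|Z_0|=1\le\alpha T_0$, and (7) gives inductively $|Z_{m_l}|\le\alpha T_l$ for $l\le J$. So $|Z_{m_J}|\le\alpha K$, and this is also true if $J=0$. Since $|Z|$ increases by at most one per step, $|Z_n|\le(\alpha+2)K$.

The $T_l$ with $l<J$ are distinct integers, so (3) gives
$$\mathbb P\bigl(|Z_n|>(\alpha+2)K\bigr)\le\sum_{T\ge K}C_\varepsilon e^{-c_\varepsilon T},$$
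uniformly in $n$. Finally, $X_n^{(i)}\le|Z_n|+(k+1)L_n$, and $L_n$ has bounded exponential moments by Lemma 2.3. ∎

**Theorem 3.5 (Stability of the core).** *Under Assumptions 2.1 and 2.2, there is $\theta>0$ such that*
$$\sup_n\mathbb E\exp\bigl(\theta X_n^{(i)}\bigr)<\infty\qquad\text{for all }i\in B_-.$$
*If $B_-=\mathcal N$, the same holds for $X_n^{(o)}$.*

*Proof.* If $B_-\ne\emptyset$, take $A=B=B_-$. Minimality gives $\gamma>0$ in Lemma 3.3. By (4), Lemma 3.4 applies. An unreferenced block is a tip for its issuer, so $X_n^{(o)}\le\sum_iX_n^{(i)}$. ∎

Without losses, $h(C)=1$ for every nonempty $C$, so $B_-=\mathcal N$. This recovers the exponential moment bound of [1].

**Remark 3.6.** For $C\neq\emptyset,\mathcal N$, conditioning on whether the issuer lies in $C$ gives $h(C)=\pi(C)h^{\rm in}+(1-\pi(C))h^{\rm out}$. The two coefficients depend only on $|C|$, and $h^{\rm in}\le1+h^{\rm out}$. For fixed $|C|$, the surplus is therefore strictly increasing in $\pi(C)$. Hence $B_-$ and $B_+$ consist of the most active nodes, and can be found by comparing $N+1$ sets.

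## 4. Growth outside the core

In this section $A=\mathcal N$ and $O=\mathcal N\setminus B_+$. Let $E_0$ and $(E_j)_{j\in O}$ be independent exponential variables of mean one. For $x\in(0,\infty)^O$, put
$$a_j=\mu_j/x_j,\qquad \Xi=\{j\in O:E_j<a_jE_0\}.$$
The growth rates will solve
$$x_i=\mathbb E\,h_i(B_+\cup\Xi),\qquad i\in O.\tag{8}$$
Informally, $E_0$ is the age of a uniformly chosen block on a logarithmic time scale, and $\Xi$ is the set of overloaded nodes whose turn has already come.

**Lemma 4.1.** *If $O\ne\emptyset$, then (8) has a solution in $(0,\infty)^O$.*

*Proof.* For $\vartheta\in[0,\infty)^O$, let $\Gamma_\vartheta=B_+\cup\{j\in O:E_j<\vartheta_j\}$ and $\Psi(\vartheta)=\mathbb Eh(\Gamma_\vartheta)-h(B_+)$. Then $\Psi(0)=0$ and $\partial_i\Psi(\vartheta)=\mathbb Eh_i(\Gamma_\vartheta)\in[0,1]$. On $(0,\infty)^O$ define
$$F(a)=\sum_{i\in O}\mu_i\log a_i-\int_0^\infty e^{-\tau}\Psi(\tau a)\,\frac{d\tau}\tau.$$
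Its partial derivatives are $\mu_i/a_i-\mathbb Eh_i(B_+\cup\Xi)$. So any critical point gives a solution of (8).

Since $B_+$ is the largest maximiser, there is $c>0$ such that $h(B_+\cup C)-h(B_+)\ge(1+c)\mu(C)$ for all $C\subseteq O$. Therefore $\Psi(\vartheta)\ge(1+c)\sum_i\mu_i(1-e^{-\vartheta_i})$. Frullani's integral now gives
$$F(a)\le\sum_{i\in O}\mu_i\bigl(\log a_i-(1+c)\log(1+a_i)\bigr).$$
Each summand is negative and tends to $-\infty$ as $a_i\to0$ or $a_i\to\infty$. Hence $F$ attains its maximum. ∎

Fix a solution $x$ of (8), and put $x_i=0$ for $i\in B_+$. We will refer to the condition
$$\text{the delay is zero, or }B_-=\emptyset.\tag{$*$}$$

**Proposition 4.2.** *Every fluid limit with $z(0)=0$ satisfies $y_i(t)\le x_it$ for all $i$. Under $(*)$, equality holds, and $\sum_Sr_j(S)=\mu_j$ almost everywhere for each $j\in B_+\setminus B_-$.*

*Proof.* Lemma 3.3 gives $U_{B_+}\equiv0$, so $y_i\equiv0$ for $i\in B_+$. Steps 1, 2 and 4 below are needed only if $O\ne\emptyset$.

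*Step 1: marginal workloads.* For $i\in O$ and $C\supseteq B_+$, put
$$u_{i,C}=U_{C+i}-U_C,\qquad v_{i,C}=\mathbb E\,h_i(C\cup\Xi).$$
Then $u_{i,B_+}=y_i$, $v_{i,B_+}=x_i$ and $v_{i,C}\ge v_{i,C+j}\ge0$. Directly from the definition,
$$u_{i,C}-u_{i,C+j}=u_{j,C}-u_{j,C+i}\qquad(i,j\in O).\tag{9}$$
By (F1), $u_{i,C}'=h_i(C)-\sum_{j\in\mathcal N}(c_j(C+i)-c_j(C))$. Each summand is nonnegative by (F2). Using (F3) and (9), we obtain
$$u_{i,C}'\le h_i(C)-\sum_{j\in O:\,y_j>0}\frac{\mu_j}{y_j}\,(u_{i,C}-u_{i,C+j}).\tag{10}$$
Next, condition on which of $E_0$ and $(E_j/a_j)_{j\in O}$ is smallest. Lack of memory gives $(1+a(O))v_{i,C}=h_i(C)+\sum_{j\in O}a_jv_{i,C+j}$, that is,
$$v_{i,C}=h_i(C)-\sum_{j\in O}a_j\,(v_{i,C}-v_{i,C+j}).\tag{11}$$
If $v_{i,C}=0$, then $h_i(C)=0$, since $\mathbb P(\Xi=\emptyset)>0$. In that case $u_{i,C}\equiv0$ by (10).

Let $\overline m(t)$ and $\underline m(t)$ be the maximum and minimum of $u_{i,C}(t)/v_{i,C}$ over the pairs with $v_{i,C}>0$. Then $\underline m\,v_{i,C}\le u_{i,C}\le\overline m\,v_{i,C}$ for all pairs.

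*Step 2: upper bound.* Suppose that $\overline m>0$ is attained at $(i,C)$. For every $j\in O$,
$$u_{i,C}-u_{i,C+j}\ge\overline m\,(v_{i,C}-v_{i,C+j})\ge0,\qquad y_j\le\overline m\,x_j.$$
If $y_j>0$, the $j$th summand in (10) is therefore at least the $j$th summand in (11). If $y_j=0$, both sides of (9) vanish by (4), so the $j$th summand in (11) is zero. Hence $u_{i,C}'\le v_{i,C}$.

Thus $\overline m'\le1$ almost everywhere on $\{\overline m>0\}$. It follows that $\overline m(t)\le t$ and $y_i(t)\le x_it$.

*Step 3: under $(*)$, equality holds in (10).* Take $t\in(0,1)$ at which (F1)–(F4) hold, and let $C=\{j:y_j(t)=0\}\supseteq B_+$. The nonnegative functions $U_C$ and $U_{B_-}$ vanish at $t$, so their derivatives vanish there.

For $j\notin C$, (4) gives $U_{C+j}-U_C=y_j$, so $c_j(C)=c_j(B_-)=0$. For $j\in B_-$, condition $(*)$ and (F4) give $c_j(C)=c_j(B_-)$. Subtracting the two equations (F1), we find
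$$0=h(C)-h(B_-)-\sum_{j\in C\setminus B_-}\bigl(c_j(C)-c_j(B_-)\bigr)\ge\Phi(B_-)-\Phi(C)\ge0.$$
So $C$ is a maximiser, and therefore $C=B_+$. Equality also forces $c_j(B_+)=\mu_j$ for $j\in B_+\setminus B_-$. By (F2), this proves the last assertion of the proposition.

We now know that $y_j>0$ for all $j\in O$. For $j\in B_+$, the function $c_j$ is constant on the supersets of $B_+$, by (F4) if $j\in B_-$ and by (F2) otherwise. Thus all terms dropped in (10) are zero.

*Step 4: lower bound.* Assume $(*)$, and let $\underline m$ be attained at $(i,C)$. For $j\in O$,
$$u_{i,C}-u_{i,C+j}\le\underline m\,(v_{i,C}-v_{i,C+j}),\qquad y_j\ge\underline m\,x_j.$$
Equality in (10), together with (11), gives $u_{i,C}'\ge v_{i,C}$. Hence $\underline m'\ge1$ almost everywhere, and $y_i(t)\ge x_it$. ∎

**Theorem 4.3 (Growth rates).** *Suppose that Assumptions 2.1 and 2.2 hold. The positive solution of (8) is unique, and the following statements hold.*

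1. *For every delay law and every node, $\limsup_nX_n^{(i)}/n\le x_i$ almost surely.*
2. *Under $(*)$, $X_n^{(i)}/n\to x_i$ almost surely for every node, and no node outside $B_-$ is stable.*
3. *If $B_+=\emptyset$, then for every delay law, almost surely,*
$$\frac{X_n^{(o)}}n\longrightarrow\mathbb E\,\frac1{1+a(\mathcal N\setminus M_1)}>0.$$

*Proof.* By (3) and the Borel–Cantelli lemma, almost every path belongs to $\mathcal G(0,n,\varepsilon_n)$ for all $n$, for some sequence $\varepsilon_n\to0$. On such a path, every subsequence has a further subsequence that defines a fluid limit with $z(0)=0$. Along it, $X_n^{(i)}/n\to y_i(1)$ by Lemma 2.3.

Proposition 4.2 now gives (1) and the limits in (2). Every positive solution of (8) equals the vector of growth rates at zero delay, which proves uniqueness.

To finish (2), consider $j\in B_+\setminus B_-$. By Proposition 4.2, node $j$ makes $\mu_jn+o(n)$ references in the first $n$ steps. It issues $\pi_jn+o(n)$ blocks. Call a step *short* if $j$ issues a block with fewer than $k$ references. The number of short steps is then $o(n)$ almost surely, and hence in expectation.

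Suppose that $X_m^{(j)}\le K$, that $L_m\le K$, and that $j$ issues the next $2K+1$ blocks. Their references are distinct, and are drawn from at most $4K$ blocks: current tips, pending blocks, and the new blocks. Since $4K<k(2K+1)$, one of these steps is short. Future issuers are independent of the past, so
$$\pi_j^{2K+1}\sum_{m\le n}\mathbb P\bigl(X_m^{(j)}\le K,\ L_m\le K\bigr)=o(n)\qquad\text{for every }K.$$
The sequence $(L_m)$ is tight, so $(X_m^{(j)})$ cannot be tight.

For (3), let $W_n(S)$ count the unreferenced blocks of class $S$. Up to $L_{n+1}=o(n)$ exceptions, these lie in $\mathrm{pool}^-_{n+1}(j)$ exactly when $j\in S$. By (2) and Lemma 2.3, the conditional mean increment of $W_n(S)$ is almost surely
$$\nu(S)-a(S)W_n(S)/n+o(1).$$
The martingale part is $o(n)$. So every limit point $f$ of $t\mapsto W_{\lfloor nt\rfloor}(S)/n$ is Lipschitz, with $f(0)=0$ and $f'=\nu(S)-a(S)f/t$. Multiplying by $t^{a(S)}$ and integrating gives $f(t)=\nu(S)t/(1+a(S))$. Summing over $S$ proves (3). ∎

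Theorems 3.5 and 4.3 together answer the question of the introduction.

**Corollary 4.4.** *Fix $k$, the issuance shares and the law of the losses. Under Assumptions 2.1 and 2.2, the following are equivalent:*

- *node $i$ is stable for every delay law;*
- *node $i$ is stable at zero delay;*
- *$i\in B_-$.*

*Moreover, for any given delay law, some node is stable if and only if $\max_C\Phi(C)>0$.*

For the last statement, note that $\max_C\Phi(C)>0$ is equivalent to $B_-\ne\emptyset$.

## 5. Effects of network size and delay

### 5.1 Homogeneous rates

**Corollary 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\pi_i=1/N$, and let $\kappa=h(\mathcal N)$. For every delay law:*

- *if $k>\kappa$, all local pools and the observer pool have bounded exponential moments;*
- *if $k=\kappa$, every local pool is almost surely $o(n)$, but none is tight;*
- *if $k<\kappa$, all local pools and the observer pool grow linearly, at rates independent of the delays.*

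*Proof.* Here $\Phi(C)$ depends only on $|C|$, and is convex in $|C|$ by supermodularity. Thus $\Phi(C)\le(k-\kappa)|C|/N$, with equality for $C=\emptyset$ and $C=\mathcal N$. The pair $(B_-,B_+)$ is therefore $(\mathcal N,\mathcal N)$, $(\emptyset,\mathcal N)$ or $(\emptyset,\emptyset)$ in the three cases. Apply Theorems 3.5 and 4.3. ∎

**Proposition 5.2.** *For independent losses, put $q=1-p$ and $\ell=\log(1/p)$. For all $N$ and $p$,*
$$0\le\kappa-\frac{\log(1+Nq\ell)}{\ell}\le2.$$
*In particular, $\kappa=\log N/\ell+O(1)$ for fixed $p$. Moreover, $\sup_p\kappa\sim c_*\sqrt N$ as $N\to\infty$, where $c_*=\max_{s>0}s^{-1}\log(1+s^2)\approx0.805$.*

*Proof.* Let $G_n$ be the number of references in the first $n$ turns of Section 3.1. It increases by one with conditional probability $p^{G_n}$. This is Morris's approximate counter [16]. We have $g(n)=\mathbb EG_n$ and $d(n)=\mathbb Ep^{G_n}$.

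Conditioning on one step gives the classical identity $\mathbb Ep^{-G_n}=1+n(e^\ell-1)$. By Jensen's inequality, $e^{\ell g(n)}\le e^\ell(1+\ell n)$. Jensen's inequality also gives $d(n)\ge e^{-\ell g(n)}$, so
$$e^{\ell g(n+1)}\ge e^{\ell g(n)}(1+\ell d(n))\ge e^{\ell g(n)}+\ell.$$
With $f(s)=\ell^{-1}\log(1+\ell s)$, we conclude that $f(n)\le g(n)\le f(n)+1$.

Now $\kappa=\mathbb Eg(Y)$, where $Y=1+\mathrm{Bin}(N-1,q)$. We have $\mathbb EY\le Nq+1$ and $\mathbb E[1/Y]=(1-p^N)/(Nq)$. Since $f$ is increasing, concave and $1$-Lipschitz, $\kappa\le f(Nq)+2$. Since $s\mapsto f(1/s)$ is convex and decreasing, $\kappa\ge f(Nq)$.

Finally, $q\le\ell$ gives $f(Nq)\le c_*\sqrt N$. This bound is asymptotically attained at $\ell=s/\sqrt N$, where $s$ is the maximiser defining $c_*$. ∎

For example, with $k=2$ and $p=0.1$, every network of at least $48$ equally active nodes is unstable.

### 5.2 Stabilisation by delay

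Condition $(*)$ cannot be removed from Theorem 4.3(2). Two active nodes sometimes reference the same block concurrently, and the second reference may reach nodes that missed the first.

**Theorem 5.3.** *Suppose that Assumptions 2.1 and 2.2 hold with $N\ge3$ and independent losses. Suppose that every successful delivery between distinct nodes takes time $\Delta>0$. For each $s\in(2/k,1/2)$ there is $\gamma=\gamma(N,k,p,\lambda\Delta,s)>0$ with the following property. If*
$$\pi_1,\pi_2\ge s\qquad\text{and}\qquad\Phi(\mathcal N)\ge\max_C\Phi(C)-\gamma,$$
*then all local pools have bounded exponential moments.*

*Proof.* Take $A=\mathcal N$, $S_*=\mathcal N\setminus\{1,2\}$ and $\beta=\frac12\bigl(1-\frac2{ks}\bigr)>0$. Choose $K$ with $\mathbb P(t_K\le\Delta)\le\beta$. Call step $n$ *calm* if $L_n\le K$ and $|\mathrm{pool}_n^-(i)|<k$ for $i=1,2$. Before a calm step, the settled pools of nodes 1 and 2 have at most $K'=k+(k+1)K$ elements.

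*Step 1: a pattern that forces a concurrent reference.* Consider the following sequence of issuances, starting at step $n$.

- Node 1 issues $K'+1$ blocks, and then node 2 issues $2K'+1$ blocks. Each of these reaches all nodes and is followed by a gap longer than $\Delta$.
- Node 1 then issues a block with loss set $S_*$.
- Node 2 issues the next block less than $\Delta$ later.

This pattern is independent of $t_1,\dots,t_n$ and the earlier blocks, which determine whether $n$ is calm. Its probability is at least some $\sigma>0$ depending only on the listed parameters.

Suppose that $n$ is calm and the pattern occurs. After a gap longer than $\Delta$, actual and settled pools agree. An issuance then reduces the issuer's pool size $m$ to $\max\{1,m-k+1\}$. So node 1 ends its run holding only its last block.

Node 2 starts its run with at most $2K'+1$ tips, and ends it holding only its last block $b$. Its references all reach node 1, which therefore also holds only $b$. Every node holds $b$.

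Node 1 now references $b$, and the class of $b$ becomes $S_*$. Node 2 has not yet received this reference when it issues, so it references $b$ too. Thus $R(2,S_*)$ increases at the last step of the pattern.

*Step 2: frequency of the pattern.* Shrink $\mathcal G(m,T,\varepsilon)$ by requiring the following inequalities, each up to an error $\varepsilon T$, on every integer interval $J\subseteq(m,m+T]$.

- (a) For $i=1,2$, among the steps of $J$ with $|\mathrm{pool}_n^-(i)|\ge k$, the number issued by $i$ is at least $\pi_i$ times their total number.
- (b) At most $\beta|J|$ steps of $J$ have $L_n>K$.
- (c) The number of calm steps of $J$ that start the pattern is at least $\sigma$ times the number of calm steps of $J$.

A bound of the form (3) still holds, by Azuma's inequality and a union bound over $J$. For (b), note that $L_n>K$ implies $t_n-t_{n-K}\le\Delta$, and split the steps into residue classes modulo $K$. For (c), split them modulo the length of the pattern.

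Let $J=(m',m'']$. Node $i$ never references a block twice, so it makes at most $X_{m'}^{(i)}+L_{m'}+|J|$ references during $J$. By (a), the number of steps of $J$ with $|\mathrm{pool}_n^-(i)|\ge k$ is at most
$$\frac{X_{m'}^{(i)}+L_{m'}+|J|}{ks}+\frac{\varepsilon T}s.$$
Now take a fluid limit along the smaller events. On any interval where $y_1=y_2=0$, the asymptotic proportion of calm steps is at least $1-2/(ks)-\beta=\beta$. By (c) and Step 1,
$$r_2(S_*)\ge\sigma\beta\quad\text{almost everywhere on that interval.}\tag{12}$$

*Step 3: drift.* Since $\mu_1,\mu_2>2$ and $h_i\le1$, we have $\Phi(\{1,2\})-\Phi(C)\ge1$ for $C\subsetneq\{1,2\}$. Lemma 3.3 gives $y_1=y_2=0$ from time $t_*=4N|z(0)|$ onwards.

Under independent losses, $d(n)=\mathbb Ep^{G_n}$ is strictly decreasing. Define $\gamma>0$ by
$$3\gamma=\sigma\beta\,\bigl(d(N-3)-d(N-2)\bigr).$$
Use the function $V$ of Lemma 3.3 with $B=\mathcal N$ and $\eta(N+2k)\le\gamma$. If $t>t_*$ and $V(t)>0$, then (5) shows that a maximising set $C\subsetneq\mathcal N$ contains nodes 1 and 2. Lemma 3.1 and (12) give
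$$c_2(\mathcal N)-c_2(C)\ge\sigma\beta\,\bigl(d(|C|-2)-d(N-2)\bigr)\ge3\gamma.$$
Inserting this into (6) yields $V'\le-\gamma$ at almost every such time. Also $V(t_*)\le2N(|z(0)|+t_*)$. Hence $z(1)=0$ whenever $|z(0)|$ is small enough, and Lemma 3.4 completes the proof. ∎

**Corollary 5.4.** *Let $k\ge5$, $p\in(0,1)$ and $\lambda,\Delta>0$. There are issuance shares for three nodes with independent losses such that one pool grows linearly at zero delay, while all pools have bounded exponential moments at constant delay $\Delta$.*

*Proof.* Take $\pi=\bigl(\frac{1-\zeta}2,\frac{1-\zeta}2,\zeta\bigr)$ with $0<\zeta<1/k$. Then $\mu_1,\mu_2>2$, so every maximiser of $\Phi$ contains nodes 1 and 2. The difference
$$\Phi(\mathcal N)-\Phi(\{1,2\})=k\zeta-h_3(\{1,2\})$$
is affine in $\zeta$. Conditionally on any issuer, the expectation defining $h_3(\{1,2\})$ lies strictly between $0$ and $1$. So the difference changes from negative to positive at some $\zeta_c\in(0,1/k)$.

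For $\zeta<\zeta_c$, node 3 lies outside $B_+$, and its pool grows linearly at zero delay by Theorem 4.3. For such $\zeta$ close enough to $\zeta_c$, Theorem 5.3 applies with $s=(1-\zeta_c)/2$. ∎

## 6. Discussion and extensions

With reliable delivery, two references per block suffice for any number of nodes. With unrepaired independent losses and equal rates, the required number grows logarithmically in the size of the network. With unequal rates, stability becomes a property of individual nodes, and zero delay is the worst case for it.

**Other selection rules.** Relations (F1) and (F2) do not use uniform selection. They hold whenever each block makes at most $k$ references, chosen without knowledge of its own loss set. They give $U_{\mathcal N}'\ge h(\mathcal N)-k$. So when $k<h(\mathcal N)$, no such rule prevents linear growth of the total pool size.

**A given positive delay.** When $\emptyset\ne B_-\ne\mathcal N$, we have not determined which nodes outside the core are stable under a specified nonzero delay law. Corollary 5.4 shows that $\Phi$ alone cannot decide this. We have also not proved convergence of the stable pools to a stationary law.

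**Asymmetric losses and repair.** Lemma 3.1 relies on exchangeability. With link-dependent loss probabilities, the work spent on a block depends on the order of service. Deployed protocols also request missing parents or let old tips expire [6], and neither mechanism is covered here. Corollary 5.1 and Proposition 5.2 quantify the network size beyond which some such mechanism is needed.
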